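\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\x}{\bs{x}}
\newcommand{\y}{\bs{y}}
\newcommand{\z}{\bs{z}}
\newcommand{\s}{\bs{s}}
\newcommand{\dl}{\bs{\delta}}
\newcommand{\one}{\bs{1}}
\newcommand{\AL}{(\bs{A}+\lambda\bs{I})}
\newcommand{\C}{\mathcal{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Bk}{\mathcal{B}_k^n}
\newcommand{\Dk}{\mathcal{D}_k^n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\wm}{w_{\max}}

\title{Sharp Diagonal Loading for the Densest $k$-Subgraph Problem\\ with Several Vertex Attributes}
\author{Claude}
\date{Autonomous unpublished manuscript}

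\begin{document}
\maketitle

\begin{abstract}
The Vertex-Attribute-Constrained Densest $k$-Subgraph (VAC-D$k$S) problem asks for a heaviest $k$-vertex subgraph that meets a quota in each group of vertices. For a single attribute, Lu, Sidiropoulos and Konar proved that the least diagonal loading guaranteeing a tight continuous relaxation is the largest edge weight $\wm$. We extend this theorem to several attributes, whose groups overlap. For two attributes with $r_1$ and $r_2$ values, the threshold is exactly $\min\{r_1,r_2,k,n-k\}\,\wm$. Our main result is that it falls to a constant once the quotas may be missed by an additive $O(\log r)$, where $r$ is the number of groups. It is then exactly $\wm$ for lower quotas, and exactly $3\wm$ for lower and upper quotas. For lower quotas and any fixed number of attributes, $\wm$ suffices with tolerance $O(\sqrt{\mu}\log r)$, where $\mu$ measures the overlap of two groups. This tolerance is optimal up to the logarithm. The roundings are deterministic, select exactly $k$ vertices, and lose nothing in the objective.
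\end{abstract}

\section{Introduction}

The Densest $k$-Subgraph (D$k$S) problem asks for $k$ vertices that induce the largest total edge weight. \citet{lu2025vac} introduced VAC-D$k$S, in which an attribute partitions the vertices into groups and each group must contribute a prescribed minimum number of vertices. They add $\lambda\bs I$ to the adjacency matrix and maximize the resulting quadratic form over the convex hull of the feasible set. Their main theorem says that for $\lambda\ge\wm$, every fractional point can be rounded without decreasing the objective, and that no smaller loading has this guarantee. The least such $\lambda$ matters because, as they also show, raising $\lambda$ further can only add local maximizers.

Vertices usually carry more than one attribute. A selection of politicians, for instance, may have to represent both parties and regions. The single-attribute proof moves mass between two vertices at a time, and with overlapping groups no such move need be feasible. This paper determines how much loading is required in that situation.

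\subsection{Related Work: Diagonal Loading and Dependent Rounding}

For unweighted D$k$S, \citet{barman2018} proved tightness at $\lambda=2$, and \citet{lu2025dks,lu2026on} established the sharp value $\lambda=1$. The latter paper also gives a strict-saddle analysis and a finitely convergent Frank--Wolfe method. \citet{lu2026ret} apply the approach to diversity-aware retrieval. These works treat a cardinality constraint alone. The closest result to ours is that of \citet{lu2025vac}, and we know of no earlier sharp threshold for overlapping groups.

Rounding along directions of convexity is classical \citep{tardella1990,ageev2004}, as is rounding along cycles of a bipartite graph \citep{ageev2004,gandhi2006}. Our upper bound for exact quotas is a direct application of these ideas.

Our main result needs more. Randomized pipage and swap rounding make all pairs of coordinates non-positively correlated \citep{chekuri2010}, so they are lossless in expectation at $\lambda=\wm$. On the groups of a second attribute, however, they give only Chernoff-type bounds, which grow with the square root of the group size. The method of \citet{beck1981} has errors bounded in terms of the number of attributes, but it does not control a quadratic objective. \citet{bansal2024} combines such errors with a spectral bound on the covariance, whereas the loading depends on the sum of the positive off-diagonal covariances.

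We use Beck--Fiala rounding as a final step. From \citet{bansal2024} and the discrepancy literature behind it, we take the idea of charging the error of a constraint to the decrease of $\sum_j x_j(1-x_j)$. It is also well known that a sum of pairwise independent bits can owe almost all of its variance to a rare one-sided event; see \citet{benjamini2012} for such distributions. Our random step produces this effect in all groups simultaneously.

\subsection{Our Contributions}

Table \ref{tab} summarizes the results, with $q$ denoting the number of attributes.
\begin{itemize}
\item For two attributes, we find the exact tightness threshold for all $n$, $k$, $r_1$ and $r_2$. The case $r_2=1$ is the theorem of \citet{lu2025vac}. Their landscape results extend as well.
\item We prove that the single-attribute value $\lambda=\wm$ allows lossless rounding for any fixed number of attributes, with lower quotas missed by $O(\sqrt\mu\log r)$. For two attributes $\mu=1$. The factor $\sqrt\mu$ is necessary.
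\item For two attributes with lower and upper quotas, we prove that $\lambda=3\wm$ allows lossless rounding with error $O(\log r)$. Any smaller constant forces an error $\Omega(r^{1/8})$.
\end{itemize}

\begin{table}[h]
\centering
\caption{Least loading that guarantees tightness up to a given tolerance on the quotas.}\label{tab}
\begin{tabular}{cllll}
\toprule
$q$ & Quotas & Tolerance & Least $\lambda/\wm$ & Reference\\
\midrule
$1$ & lower & $0$ & $1$ & \citet{lu2025vac}\\
$2$ & lower, or lower and upper & $0$ & $\min\{r_1,r_2,k,n-k\}$ & Corollary \ref{cor:min}\\
$2$ & lower & $O(\log r)$ & $1$ & Corollary \ref{cor:min}\\
$2$ & lower and upper & $O(\log r)$ & $3$ & Corollary \ref{cor:min}\\
fixed & lower & $O(\sqrt\mu\log r)$ & $1$ & Corollary \ref{cor:min}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notation}

Vectors and matrices are bold, sets are calligraphic, and $[n]=\{1,\dots,n\}$. We write $\x(\mathcal S)=\sum_{j\in\mathcal S}x_j$ and $\mathcal M(\x)=\{j\mid 0<x_j<1\}$. The indicator vector of $\mathcal S$ is $\one_{\mathcal S}$, and $\bs e_j=\one_{\{j\}}$. For a scalar $t$, we put $t^+=\max\{t,0\}$ and $\kappa(t)=\min\{t^2,|t|\}$.

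\section{Problem Statement}

Let $\bs A=(a_{jl})$ be the adjacency matrix of a simple undirected graph on $\V=[n]$ with positive edge weights, the largest of which is $\wm$. Let $1\le k\le n-1$.

Attribute $t\in[q]$ is a partition $\mathcal P_t$ of $\V$ into $r_t$ possibly empty \emph{groups}, and $r=\sum_t r_t$. Groups of different attributes are regarded as distinct even if they coincide as sets. The group of $\mathcal P_t$ containing $j$ is $\C_t(j)$, and the \emph{profile} of $j$ is $(\C_1(j),\dots,\C_q(j))$. For $q\ge2$, the \emph{overlap} $\mu$ is the largest number of distinct profiles occurring in the intersection of two groups of different attributes. In particular, $\mu=1$ whenever $q=2$.

\begin{defi}[VAC-D$k$S with $q$ Attributes]
Each group $\C$ has an integer lower quota $k_\C$ and an upper quota $u_\C\in\mathbb Z\cup\{\infty\}$. The task is to choose $k$ vertices, between $k_\C$ and $u_\C$ of them in each group $\C$, that induce the largest total weight. An instance is \emph{one-sided} if every $u_\C=\infty$.
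\end{defi}

The problem of \citet{lu2025vac} is the one-sided case with $q=1$. Extending their notation, let
\[
\Dk=\{\x\in[0,1]^n\mid \x(\V)=k\},\qquad \Bk=\Dk\cap\{0,1\}^n,
\]
\[
\F_\tau=\{\x\in\mathbb R^n\mid k_\C-\tau\le\x(\C)\le u_\C+\tau\ \text{for every group }\C\},\qquad \F=\F_0 .
\]
On $\Bk$, the function $g(\x)=\x^\tp\AL\x$ equals twice the induced weight plus $\lambda k$. The problem is therefore to maximize $g$ over $\Bk\cap\F$, and its relaxation is
\begin{equation}\label{eq:rel}
\max\ g(\x)\quad\text{s.t.}\quad \x\in\Dk\cap\F .
\end{equation}

\begin{defi}[Lossless Rounding and $\tau$-Tightness]
A \emph{lossless rounding} of $\x\in\Dk$ is a point $\x'\in\Bk$ with $g(\x')\ge g(\x)$. The relaxation is \emph{$\tau$-tight} if every feasible point of \eqref{eq:rel} has a lossless rounding in $\F_\tau$.
\end{defi}

Thus $0$-tightness is tightness in the sense of \citet{lu2025vac}. The tolerance $\tau$ applies only to the quotas, never to the size $k$ or to the objective.

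\section{Main Theoretical Results}

We begin with the feasible set. The following is a form of the integrality of network flows. We include a proof because the directions it produces are needed later.

\begin{thm}\label{thm:hull}
For $q=2$, the convex hull of $\Bk\cap\F$ is $\Dk\cap\F$.
\end{thm}
\begin{proof}See Appendix \ref{app:hull}.\end{proof}

For $q\ge3$, some tolerance is unavoidable whatever the loading. Take four vertices with attribute values $111$, $122$, $212$, $221$, let $k=2$, and let all lower quotas be $1$. Then $\frac12\one$ is feasible, but no pair of vertices is.

\subsection{Tightness of the Relaxation}

We first state the lower bounds and then match each of them.

\begin{thm}\label{thm:lower}\leavevmode
\begin{enumerate}
\item[(a)] For all $n,k,r_1,r_2$, there is an unweighted one-sided instance with $q=2$ whose relaxation is not tight for any $\lambda<\min\{r_1,r_2,k,n-k\}$.
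\item[(b)] For any attributes, there is an unweighted one-sided instance whose relaxation is not $\tau$-tight for any $\lambda<1$ and any $\tau$.
\item[(c)] For every $q\ge2$ and even $p\ge2$, there is a one-sided instance with $r=qp$ and $\mu=p^{q-2}$ for which $\tau$-tightness at $\lambda=\wm$ requires $\tau\ge\frac14\sqrt{\mu/q}$.
\item[(d)] For every odd prime $p$, there is an unweighted instance with $q=2$ and $r=2(p^2+p+1)$ for which $\tau$-tightness at $\lambda<3$ requires $\tau\ge\frac14\sqrt{3-\lambda}\;p^{1/4}$.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix \ref{app:lower}. Part (b) is the known obstruction for D$k$S \citep{lu2025dks}.\end{proof}

\begin{thm}\label{thm:exact}
Let $q=2$ and $\rho=\min\{r_1,r_2,k,n-k\}$. If $\lambda\ge\rho\,\wm$, then every feasible point of \eqref{eq:rel} has a lossless rounding in $\F$.
\end{thm}
\begin{proof}See Appendix \ref{app:exact}.\end{proof}

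The factor $\rho$ can be as large as $n/2$. Our main theorem removes it at the price of a tolerance that does not depend on $n$, on $k$, or on the sizes of the quotas.

\begin{thm}[Main Theorem]\label{thm:main}
For every $q\ge2$, there is a constant $c_q=q^{O(q)}$ such that the following holds with $\tau^\ast=c_q\sqrt\mu\,\ln r$.
\begin{enumerate}
\item[(a)] If $\lambda\ge\wm$, then every $\x\in\Dk$ has a lossless rounding $\x'$ with $\x'(\C)\ge\x(\C)-\tau^\ast$ for every group $\C$.
\item[(b)] If $q=2$ and $\lambda\ge3\wm$, then every $\x\in\Dk$ has a lossless rounding $\x'$ with $|\x'(\C)-\x(\C)|\le\tau^\ast=c_2\ln r$ for every group $\C$.
\end{enumerate}
\end{thm}
\begin{proof}The rounding is constructed in Section \ref{sec:alg} and analyzed in Appendix \ref{app:main}.\end{proof}

Rounding a global maximizer of \eqref{eq:rel} thus gives $k$ vertices that induce at least the optimal weight and miss no quota by more than $\tau^\ast$. Rounding a point that satisfies the quotas with margin $\tau^\ast$ gives an exactly feasible solution. Theorems \ref{thm:lower}--\ref{thm:main} together determine the thresholds.

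\begin{cor}\label{cor:min}
The least loading that guarantees $\tau$-tightness is
\begin{enumerate}
\item[(i)] $\rho\,\wm$ for $\tau=0$, over instances with $q=2$ and given $n,k,r_1,r_2$, whether one-sided or not;
\item[(ii)] $\wm$ for $\tau\ge\tau^\ast$, over one-sided instances with any given $q\ge2$;
\item[(iii)] $3\wm$ for any tolerance $\tau(r)$ with $c_2\ln r\le\tau(r)=o(r^{1/8})$, over all instances with $q=2$.
\end{enumerate}
\end{cor}

\subsection{Landscape Analysis of the Relaxation}

The value $\rho\,\wm$ also governs local maximizers, as $\wm$ does for one attribute.

\begin{thm}\label{thm:land}
Let $q=2$ and $\lambda>\rho\,\wm$. Every local maximizer of \eqref{eq:rel} is integral and remains a local maximizer for every larger loading. At $\lambda=\rho\,\wm$, non-integral global maximizers can exist.
\end{thm}
\begin{proof}See Appendix \ref{app:exact}.\end{proof}

\section{A Rounding Algorithm for VAC-D$k$S with Several Attributes}\label{sec:alg}

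We treat both parts of Theorem \ref{thm:main} together. Let $\Omega=\{1\}$ under the hypotheses of part (a), and $\Omega=\{1,-1\}$ under those of part (b). Set
\[
\Gamma=2q\cdot q!,\qquad M=2^q\Gamma\mu,\qquad \beta=\frac1{1600\,\Gamma\sqrt M}.
\]
For $\z\in\Dk$, let $\s_{\z}$ be the vector with entries $s_j=z_j(1-z_j)$. We drop the subscript $\z$ when the point is clear. Call $\z$ \emph{reduced} if the vertices of $\mathcal M(\z)$ have distinct profiles.

\subsection{The Random Step}

At $\lambda=\wm$, we want a random step whose coordinates are pairwise non-positively correlated. Such a step may have to give the group sums a large variance. We place almost all of this variance in rare \emph{upward} jumps of single groups. A jump does not harm the lower quota of its group, and the downward drift that compensates for it is slow. Under upper quotas the jumps must be omitted. This creates positive correlations, which for $q=2$ cost at most $2\wm$ of additional loading.

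\begin{lem}\label{lem:step}
Let $\z\in\Dk$ be reduced, with $|\mathcal M(\z)|\le m$ and $\s(\V)>4$. One can construct a non-empty set $\W\subseteq\{j\mid s_j\ge1/m\}$, a number $h\ge1/(qMm^3)$, and a random vector $\dl$ supported on $\W$ with at most $2qm$ outcomes, such that the following hold with $\sigma(\mathcal S)=\s(\mathcal S\cap\W)$.
\begin{enumerate}
\item[(S1)] $\E\dl=\bs0$, and every outcome satisfies $\dl(\V)=0$ and $|\delta_j|\le s_j$ for all $j$. In particular, $\z+\dl\in\Dk$.
\item[(S2)] $\E\delta_j^2\ge hs_j/3$ for all $j\in\W$, and $\E(\bs c^\tp\dl)^2\le h\sum_{j\in\W}s_jc_j^2$ for all $\bs c$.
\item[(S3)] $\E\,\dl^\tp\AL\dl\ge0$.
\item[(S4)] Every outcome satisfies $\omega\beta\dl(\C)\ge-1$ for all groups $\C$ and all $\omega\in\Omega$.
\item[(S5)] $\E\,\kappa(\beta\dl(\C))\le\dfrac{h\,\sigma(\C)}{200(1+\s(\C))}$ for all groups $\C$.
\end{enumerate}
\end{lem}
\begin{proof}See Appendix \ref{app:step}.\end{proof}

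\subsection{The Rounding Procedure}

Since $\lambda\ge\wm$, the function $g$ is convex along $\bs e_j-\bs e_l$. A \emph{swap} takes a segment in this direction through the current point and moves to its better endpoint, so it does not decrease $g$. This is the move used by \citet{lu2025vac}.

\medskip\noindent{\bf Initialization:} Start from $\x$. While two fractional entries share a profile, swap until one of them is integral. This changes no group sum and yields a reduced point. Let $m\le\min\{n,r^q\}$ be its number of fractional entries. If $m=0$, return this point; otherwise $m\ge2$. Integral entries are never changed again, so all later points are reduced.

While some entry is not a multiple of $1/m$, there are two such entries. Swap them until one first reaches a multiple of $1/m$. Each entry moves by less than $1/m$ in total. Call the result $\y$, and return it if it is integral. Otherwise let
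\[
\alpha=\max\{\lambda-a_{jl}\mid j,l\in\mathcal M(\y),\ j\ne l\}\ge0 .
\]
For a pair attaining this maximum, let $\z^{(0)}$ be the better of the two points $\y\pm(\bs e_j-\bs e_l)/m\in\Dk$. Then
\begin{equation}\label{eq:init}
g(\z^{(0)})\ge g(\y)+\frac{2\alpha}{m^2},\qquad g(\y)\ge g(\x),\qquad |\z^{(0)}(\C)-\x(\C)|\le2\ \text{ for every group }\C .
\end{equation}

\noindent{\bf Iteration:} Define
\[
\Phi(\z)=\s_{\z}(\V)+\sum_{\C}\sum_{\omega\in\Omega}e^{-\omega\beta(\z(\C)-\z^{(0)}(\C))}\bigl(1+\s_{\z}(\C)\bigr),\qquad
\Psi(\z)=g(\z)-\frac{\alpha}{rm^3}\Phi(\z).
\]
Start from $\z=\z^{(0)}$. While $\s_{\z}(\V)>4$ and $g(\z)<g(\y)+\alpha m^2$, apply Lemma \ref{lem:step} and move to the outcome $\z+\dl$ with the largest value of $\Psi$.

\medskip\noindent{\bf Termination:} Let $\z$ be the last iterate. One of two procedures produces $\x'$.
\begin{enumerate}
\item[(T1)] If $g(\z)\ge g(\y)+\alpha m^2$, repeat the following until the point is integral. Choose a non-zero direction, supported on the fractional entries, that preserves the total sum and the sum of each group with more than $2q$ fractional entries. Orient it to have non-negative inner product with the fixed vector $\nabla g(\z)$, and follow it until another entry is integral.
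\item[(T2)] Otherwise, $\s_{\z}(\V)\le4$. Swap inside $\mathcal L=\{j\mid z_j\le1/2\}$ and inside $\V\setminus\mathcal L$ until each set has at most one fractional entry. Then swap the remaining pair, if there is one.
\end{enumerate}

\noindent{\bf Complexity Analysis:} Appendix \ref{app:main} bounds the number of iterations by $1+3qrMm^9$. For fixed $q$, the algorithm therefore uses polynomially many real arithmetic operations, square roots and exponentials. It is deterministic. We have not optimized the constants or the running time, and both are far from practical.

\section{Conclusion}

With two attributes, exact tightness requires a loading that can grow linearly with the number of groups. A logarithmic tolerance reduces it to exactly $\wm$ for lower quotas and exactly $3\wm$ for two-sided quotas. For lower quotas, $\wm$ suffices for any fixed number of attributes, with a tolerance that is optimal up to a logarithmic factor. We do not know whether this factor can be removed, or whether a constant loading gives a comparable tolerance for two-sided quotas on three or more attributes.

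\appendix

\section{Proof of Theorem \ref{thm:hull}}\label{app:hull}

Call $\bs d\in\{0,\pm1\}^n$ a \emph{$p$-exchange} if it has exactly $p$ entries of each sign.

\begin{proof}
Let $\x\in\Dk\cap\F$ be non-integral. Form a network with a source, a sink and one node per group. An arc from the source to each $\C\in\mathcal P_1$ carries $\x(\C)$. A \emph{vertex arc} from $\C_1(j)$ to $\C_2(j)$ carries $x_j$. An arc from each $\C\in\mathcal P_2$ to the sink carries $\x(\C)$.

The net flow at every node is an integer, so no node meets exactly one arc of non-integral flow. These arcs therefore contain a simple undirected cycle, possibly formed by two parallel arcs. The cycle contains a vertex arc, since the other arcs form a forest. The vertex arcs form a directed cut, so the cycle traverses equally many of them forwards and backwards. It uses at most two arcs at each node, hence at most $2\min\{r_1,r_2\}$ vertex arcs.

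Pushing flow around the cycle thus moves $\x$ along a $p$-exchange with $1\le p\le\min\{r_1,r_2\}$. In either direction, we can push a positive amount until some arc of the cycle first becomes integral. All bounds are integers, so the point stays feasible. Hence $\x$ is not an extreme point, and all extreme points of the polytope $\Dk\cap\F$ lie in $\Bk\cap\F$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{proof}
{\bf (a)} Let $\rho=\min\{r_1,r_2,k,n-k\}$. Take $\mathcal Y=\{v_1,\dots,v_\rho\}$ and $\mathcal Y'=\{v'_1,\dots,v'_\rho\}$, where $v_i$ has attribute values $(i,i)$ and $v'_i$ has values $(i,i+1)$, with $\rho+1$ read as $1$. Add a set $\mathcal K$ of $k-\rho$ vertices and $n-k-\rho$ isolated vertices, all with values $(1,1)$. Join all pairs in $\mathcal K\cup\mathcal Y\cup\mathcal Y'$ except those inside $\mathcal Y$ and those inside $\mathcal Y'$. In both attributes, the lower quota is $k-\rho+1$ for value $1$, is $1$ for the values $2,\dots,\rho$, and is $0$ otherwise. The quotas of each attribute sum to $k$, so they hold with equality.

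Every feasible set contains $\rho$ pairwise non-adjacent vertices. This is trivial for $\rho=1$. For $2\le i\le\rho$, the set contains exactly one of $v_i,v'_i$ and exactly one of $v_i,v'_{i-1}$. So it contains all of $\mathcal Y'$ or none of it. In the latter case, it contains $v_2,\dots,v_\rho$ and $k-\rho+1$ vertices with values $(1,1)$, one of which is $v_1$ or is isolated.

The feasible sets $\mathcal K\cup\mathcal Y$ and $\mathcal K\cup\mathcal Y'$ miss only $\binom\rho2$ edges, so both are optimal. With $\bs d=\one_{\mathcal Y}-\one_{\mathcal Y'}$, the value of $g$ at their midpoint exceeds the integral optimum by
\[
-\tfrac14\bs d^\tp\AL\bs d=\tfrac12\rho(\rho-\lambda),
\]
which is positive for $\lambda<\rho$.

{\bf (b)} Take the complete graph and zero lower quotas. On $\Dk$ we have $g(\x)=k^2-(1-\lambda)\|\x\|_2^2$, so $\frac kn\one$ is strictly better than every integral point.

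In (c) and (d), the matrix $\bs A$ has constant row sums, $k=n/2$, and $\x=\frac12\one$ is feasible. If $\x'$ is a lossless rounding of $\x$, then $\bs\chi=2\x'-\one\in\{\pm1\}^n$ satisfies $\bs\chi(\V)=0$ and
\begin{equation}\label{eq:chi}
0\le4\bigl(g(\x')-g(\x)\bigr)=\bs\chi^\tp\AL\bs\chi .
\end{equation}

{\bf (c)} Let $\V=[p]^q$, with the coordinates as attributes and all lower quotas equal to $p^{q-1}/2$. Let $\bs A=\sum_\C\one_\C\one_\C^\tp-q\bs I$, so that $\wm=q-1$. At $\lambda=\wm$, inequality \eqref{eq:chi} reads $\sum_\C\bs\chi(\C)^2\ge p^q$.

If $\x'\in\F_\tau$, then the $p$ numbers $\bs\chi(\C)$ of one attribute are at least $-2\tau$ and sum to zero. Their absolute values thus sum to at most $4\tau p$. Hence $16q\tau^2p^2\ge p^q$, which is the claim.

{\bf (d)} Take a projective plane of order $p$, with $\nu=p^2+p+1$ points and as many lines. Its point--line incidence matrix satisfies $\bs N\bs N^\tp=p\bs I+\one\one^\tp$. The vertices are the $n=(p+1)\nu$ incident pairs $(P,L)$, and the two attributes are $P$ and $L$. All lower and upper quotas equal $(p+1)/2$.

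Let $\bs T_t=\sum_{\C\in\mathcal P_t}\one_\C\one_\C^\tp-\bs I$ and $\bs B=\bs T_1\bs T_2+\bs T_2\bs T_1$. The entry of $\bs B$ at $(P,L),(P',L')$ vanishes unless $P\ne P'$ and $L\ne L'$. In that case it counts how many of the relations $P\in L'$ and $P'\in L$ hold. Two points lie on only one line, so at most one holds. Thus $\bs B$ is a symmetric $0/1$ matrix with zero diagonal and row sums $2p^2$. Let $\bs A=\one\one^\tp-\bs I-\bs B$.

Let $\bs u$ and $\bs v$ list the sums of $\bs\chi$ over the point groups and the line groups. Then
\[
\tfrac12\bs\chi^\tp\bs B\bs\chi=\sum_{(P,L)\in\V}(u_P-\chi_{P,L})(v_L-\chi_{P,L})=\bs u^\tp\bs N\bs v-\|\bs u\|_2^2-\|\bs v\|_2^2+n .
\]
The entries of $\bs u$ sum to zero, so $\|\bs N^\tp\bs u\|_2=\sqrt p\,\|\bs u\|_2$. If $\x'\in\F_\tau$, then $\|\bs u\|_2^2$ and $\|\bs v\|_2^2$ are at most $4\tau^2\nu$. Now \eqref{eq:chi} gives
\[
0\le(\lambda-1)n-\bs\chi^\tp\bs B\bs\chi\le(\lambda-3)(p+1)\nu+8(2+\sqrt p)\tau^2\nu .
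\]
Since $(p+1)/(2+\sqrt p)\ge\sqrt p/2$, we obtain $\tau^2\ge(3-\lambda)\sqrt p/16$.
\end{proof}

\section{Proofs of Theorems \ref{thm:exact} and \ref{thm:land}}\label{app:exact}

The weights lie in $[0,\wm]$, so every $p$-exchange $\bs d$ satisfies
\begin{equation}\label{eq:exch}
\bs d^\tp\AL\bs d\ge2p(\lambda-p\,\wm).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Suppose first that $\rho=\min\{r_1,r_2\}$. By \eqref{eq:exch}, $g$ is convex on the segment constructed in Appendix \ref{app:hull}. Moving to the better endpoint does not decrease $g$ and reduces the number of non-integral arcs. Repeating this gives the rounding.

Suppose now that $\rho=\min\{k,n-k\}$. By Theorem \ref{thm:hull}, a feasible $\x$ is a convex combination $\sum_i\theta_i\y_i$ of points of $\Bk\cap\F$. Each $\y_i-\y_{i'}$ is a $p$-exchange with $p\le\rho$. Therefore
\[
\sum_i\theta_ig(\y_i)-g(\x)=\tfrac12\sum_{i,i'}\theta_i\theta_{i'}(\y_i-\y_{i'})^\tp\AL(\y_i-\y_{i'})\ge0,
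\]
and some $\y_i$ is a lossless rounding.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:land}]
At a non-integral feasible $\x$, there is a $p$-exchange $\bs d$ with $1\le p\le\rho$ such that $\x\pm\epsilon\bs d$ is feasible for small $\epsilon$. In the first case above, it is the cycle direction. In the second, it is the difference of two distinct points of the convex combination. By \eqref{eq:exch}, $g$ is strictly convex along $\bs d$, so $\x$ is not a local maximizer.

Persistence follows by the argument of \citet{lu2025vac}: a larger loading adds a positive multiple of $\|\x\|_2^2$, which is maximal at integral points. Finally, at $\lambda=\rho\,\wm$, the midpoint in the proof of Theorem \ref{thm:lower}(a) attains the integral optimum. By Theorem \ref{thm:exact}, it is a global maximizer.
\end{proof}

\section{Proof of Lemma \ref{lem:step}}\label{app:step}

\begin{proof}
We call $\s(\mathcal S)$ the \emph{mass} of $\mathcal S$, and use $s_j\le1/4$ throughout. Since $\z$ is reduced, two groups of different attributes intersect in mass at most $\mu$.

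\medskip\noindent{\bf The common form of the step.}
Once $\W$ is chosen, we restrict all vectors to $\W$ and write
\[
\langle\bs f,\bs c\rangle=\sum_{j\in\W}s_jf_jc_j,\qquad\|\bs f\|^2=\langle\bs f,\bs f\rangle,\qquad\|\bs f\|_{1,s}=\sum_{j\in\W}s_j|f_j| .
\]
The \emph{averaging operator} of a partition of $\W$ replaces a vector on each block by its $\s$-weighted mean. It is an orthogonal projection for this inner product, and it increases neither $\|\cdot\|_\infty$ nor $\|\cdot\|_{1,s}$.

In each case below, we specify a list of at most $qm$ non-empty sets $\T\subseteq\W$, called \emph{cells}. Each cell has a vector $\bs f_\T$ with $\langle\bs f_\T,\one\rangle=0$ and $\|\bs f_\T\|_\infty\le2^q\le\sqrt M$. Put
\[
Z=\sum_\T\frac1{\sigma(\T)}\le qm^2,\qquad h=\frac1{mMZ}\ge\frac1{qMm^3}.
\]
Choose $\T$ with probability $1/(Z\sigma(\T))$. Independently, let $\zeta=1$ with probability $1/(m+1)$, and $\zeta=-1/m$ otherwise. Then $\E\zeta=0$, $\E\zeta^2=1/m$ and $\E|\zeta|\le2/m$. Set
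\[
\delta_j=\zeta\,s_j(\bs f_\T)_j/\sqrt M\qquad(j\in\W).
\]
Property (S1) holds, and for every $\bs c$,
\begin{equation}\label{eq:cov}
\E(\bs c^\tp\dl)^2=h\sum_\T\frac{\langle\bs f_\T,\bs c\rangle^2}{\sigma(\T)} .
\end{equation}

Let $\bs K=\E\dl\dl^\tp$. Subtracting $\wm\dl(\V)^2=0$ gives
\begin{equation}\label{eq:pos}
\E\,\dl^\tp\AL\dl=(\lambda-\wm)\operatorname{tr}\bs K-\sum_{j\ne l}(\wm-a_{jl})K_{jl}\ge(\lambda-\wm)\operatorname{tr}\bs K-\wm\sum_{j\ne l}K_{jl}^+ .
\end{equation}
We use two observations.
\begin{enumerate}
\item[(O1)] Suppose that \eqref{eq:cov} equals $h\|(\bs I-\bs E)\bs c\|^2$ for all $\bs c$, where $\bs E$ averages over blocks of mass at least $1$. Within a block $\mathcal S$, we then have $K_{jj}=hs_j(1-s_j/\sigma(\mathcal S))\ge3hs_j/4$ and $K_{jl}=-hs_js_l/\sigma(\mathcal S)$ for $j\ne l$. All other entries vanish. So (S2) holds, and (S3) follows from \eqref{eq:pos}.
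\item[(O2)] Properties (S4) and (S5) are trivial for a group that misses $\W$. If $\s(\C)\le\Gamma$, then (S2) implies (S5), because $\E\kappa(\beta\dl(\C))\le\beta^2h\sigma(\C)$ and $\beta^2\le1/(200(1+\Gamma))$.
\end{enumerate}

Call a vertex with $s_j\ge1/m$ \emph{light} if all its groups have mass at most $\Gamma$, and \emph{heavy} otherwise. The remaining vertices have total mass at most $1$.

\medskip\noindent{\bf Case 1: the light vertices have mass at least $1$.}
Let $\W$ be the set of light vertices, and let $\bs E$ average over all of $\W$. The cells are the singletons, with $\bs f_{\{j\}}=(\bs I-\bs E)\bs e_j$. Then (O1) gives (S2) and (S3), and (O2) gives (S5). Also $|\dl(\C)|\le\|\bs f_{\{j\}}\|_{1,s}\le2s_j\le1$, which gives (S4).

\medskip\noindent{\bf Case 2: the light vertices have mass less than $1$.}
The heavy vertices have mass greater than $\s(\V)-2>\s(\V)/2$. Classify them by the order of the masses of their $q$ groups. After renumbering the attributes, some set $\W$ of heavy vertices has mass greater than $\s(\V)/(2\,q!)$ and satisfies
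\begin{equation}\label{eq:order}
\s(\C_1(j))\le\dots\le\s(\C_q(j))\qquad\text{for all }j\in\W .
\end{equation}
While some group has $0<\s(\C\cap\W)<\s(\C)/\Gamma$, delete its vertices from $\W$. Each group is deleted at most once, so the mass removed is at most $q\,\s(\V)/\Gamma=\s(\V)/(2\,q!)$. The final $\W$ is therefore non-empty, and
\begin{equation}\label{eq:core}
\sigma(\C)\ge\s(\C)/\Gamma\qquad\text{for every group $\C$ that meets }\W .
\end{equation}
As each $j\in\W$ is heavy, \eqref{eq:order} and \eqref{eq:core} give $\sigma(\C_q(j))>1$.

If $\C$ meets $\W$ and $\s(\C)>\Gamma$, then the right side of (S5) is at least $h/(400\Gamma)=4h\beta\sqrt M$. In view of (O2), property (S5) reduces to showing, for these groups, that
\begin{equation}\label{eq:goal}
\E\,\kappa(\beta\dl(\C))\le4h\beta\sqrt M .
\end{equation}
Let $\bs E_t$ be the averaging operator of $\mathcal P_t$ restricted to $\W$. Put $\bs E_0=\bs I$ and $\bs R_t=\bs I-\bs E_t$.

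\medskip\noindent{\bf Case 2(a): $\lambda\ge\wm$ and $\Omega=\{1\}$.}
The cells of level $0$ are the singletons of $\W$. For $1\le t<q$, the cells of level $t$ are the non-empty sets $\C\cap\W$ with $\C\in\mathcal P_t$. Cells of different levels are regarded as distinct. For a cell of level $t$, let
\[
\bs f_\T=\bs R_q\cdots\bs R_{t+1}\one_\T .
\]
The cells of level $t$ contribute to the sum in \eqref{eq:cov} the amount
\[
\|\bs E_t\bs R_{t+1}\cdots\bs R_q\bs c\|^2=\|\bs R_{t+1}\cdots\bs R_q\bs c\|^2-\|\bs R_t\bs R_{t+1}\cdots\bs R_q\bs c\|^2 .
\]
These contributions telescope. Since $\bs R_0=\bs0$, we get
\begin{equation}\label{eq:parseval}
\sum_\T\frac{\langle\bs f_\T,\bs c\rangle^2}{\sigma(\T)}=\|\bs R_q\bs c\|^2 ,
\end{equation}
so (O1) gives (S2) and (S3).

For $\C\in\mathcal P_q$ we have $\dl(\C)=0$. Fix a group $\C\in\mathcal P_u$ with $u<q$ that meets $\W$. Let $\T^\ast$ be its own cell, and let $b=\langle\bs f_{\T^\ast},\one_\C\rangle$. We claim that
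\begin{equation}\label{eq:claim}
|\langle\bs f_\T,\one_\C\rangle|\le M\quad(\T\ne\T^\ast),\qquad b\ge\sigma(\C)-M,\qquad|b|\le\sigma(\C).
\end{equation}
The last bound holds because a product of orthogonal projections is a contraction.

For the other two, let $\T$ have level $t$. Expand $\bs f_\T$ as $\one_\T$ plus fewer than $2^q$ terms $\pm\bs\phi$, where
\[
\bs\phi=\bs E_{t_1}\cdots\bs E_{t_p}\one_\T,\qquad t_1>\dots>t_p>t,\quad p\ge1 .
\]
The leading term contributes $\sigma(\T\cap\C)$ to $\langle\bs f_\T,\one_\C\rangle$. This equals $\sigma(\C)$ if $\T=\T^\ast$, and is at most $\mu$ otherwise. It thus suffices to show that $0\le\langle\bs\phi,\one_\C\rangle\le\Gamma\mu$.

The vector $\bs\phi$ is non-negative, is constant on the groups of $\mathcal P_{t_1}$, and satisfies $\langle\bs\phi,\one\rangle=\sigma(\T)$. Suppose it is non-zero on $\C'\in\mathcal P_{t_1}$. Then a chain of groups of levels $t_p<\dots<t_1$ leads from $\T$ to $\C'$, with consecutive members meeting inside $\W$. By \eqref{eq:order}, the mass does not decrease along this chain. Hence $\s(\C')\ge\sigma(\T)$, and \eqref{eq:core} gives $\sigma(\C')\ge\sigma(\T)/\Gamma$. If $t_1\ne u$, summing over these $\C'$ yields
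\[
\langle\bs\phi,\one_\C\rangle=\sum_{\C'}\langle\bs\phi,\one_{\C'}\rangle\frac{\sigma(\C\cap\C')}{\sigma(\C')}\le\sigma(\T)\cdot\frac{\Gamma\mu}{\sigma(\T)}=\Gamma\mu .
\]
If $t_1=u$, the factor $\bs E_{t_1}$ can be dropped, since it is self-adjoint and fixes $\one_\C$. For $p\ge2$, we are then in the previous situation, as $t_2\ne u$. For $p=1$, we are left with $\sigma(\T\cap\C)\le\mu$, as $t<u$. This proves \eqref{eq:claim}.

Recall that $\dl(\C)=\zeta\langle\bs f_\T,\one_\C\rangle/\sqrt M$. By \eqref{eq:claim}, this is always at least $-\sqrt M$. Here, for $\T=\T^\ast$, we use $b\ge-M$ if $\zeta=1$, and $b\le\sigma(\C)\le m$ if $\zeta=-1/m$. So (S4) holds.

Next, \eqref{eq:parseval} with $\bs c=\one_\C$ bounds the total contribution of the other cells:
\[
\sum_{\T\ne\T^\ast}\frac{\langle\bs f_\T,\one_\C\rangle^2}{\sigma(\T)}\le\sigma(\C)-\frac{b^2}{\sigma(\C)}\le2(\sigma(\C)-b)\le2M .
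\]
Use $\kappa(t)\le t^2$ when $\T\ne\T^\ast$, and $\kappa(t)\le|t|$ when $\T=\T^\ast$. This gives
\[
\E\,\kappa(\beta\dl(\C))\le2h\beta^2M+\frac1{Z\sigma(\C)}\cdot\frac2m\cdot\frac{\beta|b|}{\sqrt M}\le2h\beta^2M+2h\beta\sqrt M .
\]
Since $\beta\sqrt M\le1$, inequality \eqref{eq:goal} follows.

\medskip\noindent{\bf Case 2(b): $q=2$, $\lambda\ge3\wm$ and $\Omega=\{1,-1\}$.}
Call $\C\in\mathcal P_1$ \emph{large} if $\sigma(\C)\ge1$. Let $\bs E'$ agree with $\bs E_1$ on the large groups and vanish on the others. It is again an orthogonal projection that increases neither $\|\cdot\|_\infty$ nor $\|\cdot\|_{1,s}$. The cells are the singletons, with $\bs f_{\{j\}}=\bs R_2(\bs I-\bs E')\bs e_j$. By \eqref{eq:cov},
\begin{equation}\label{eq:cov2}
\E(\bs c^\tp\dl)^2=h\|(\bs I-\bs E')\bs R_2\bs c\|^2 .
\end{equation}
This gives the upper bound in (S2). Also $|\dl(\C)|\le\|\bs f_{\{j\}}\|_{1,s}\le4s_j\le1$, which gives (S4).

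For $\C\in\mathcal P_2$ we have $\dl(\C)=0$. If $\C\in\mathcal P_1$ meets $\W$ and $\s(\C)>\Gamma$, then $\C$ is large by \eqref{eq:core}, so $(\bs I-\bs E')\one_\C=\bs0$. Every $\C'\in\mathcal P_2$ that meets $\C\cap\W$ has $\sigma(\C')\ge\sigma(\C)/\Gamma$ and $\sigma(\C\cap\C')\le1$. Summing over these groups,
\[
\E\,\dl(\C)^2\le h\|\bs E_2\one_\C\|^2=h\sum_{\C'}\frac{\sigma(\C\cap\C')^2}{\sigma(\C')}\le h\Gamma\le hM,
\]
which implies \eqref{eq:goal}.

It remains to prove (S3) and the lower bound in (S2). For $j\in\W$, put $\pi_j=s_j/\sigma(\C_2(j))$. Put $\xi_j=s_j/\sigma(\C_1(j))$ if $\C_1(j)$ is large, and $\xi_j=0$ otherwise. Both numbers are at most $1/4$. For $j\ne l$, let $\gamma_{jl}=s_js_l/\sigma(\C)$ if $j$ and $l$ lie in the same large group $\C$, and $\gamma_{jl}=0$ otherwise. Then $\sum_{l\ne j}\gamma_{jl}\le s_j(1-\xi_j)$. Finally, let
\[
\bs p_j=\bs e_j-\sum_{l\in\C_2(j)\cap\W}\pi_l\bs e_l,\qquad\text{so that}\qquad(\bs R_2\bs c)_j=\bs p_j^\tp\bs c .
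\]
Expanding \eqref{eq:cov2} gives $\bs K=h(\bs K'+\bs K'')$, where
\[
\bs K'=\sum_js_j(1-\xi_j)\,\bs p_j\bs p_j^\tp,\qquad\bs K''=-\sum_{j\ne l}\gamma_{jl}\,\bs p_j\bs p_l^\tp ,
\]
and the second sum is over ordered pairs.

An off-diagonal entry $K'_{jl}$ vanishes unless $j$ and $l$ lie in the same $\C'\in\mathcal P_2$. In that case,
\[
K'_{jl}=-s_j(1-\xi_j)\pi_l-s_l(1-\xi_l)\pi_j+\pi_j\pi_l\sum_{i\in\C'\cap\W}s_i(1-\xi_i)\le\sigma(\C')\pi_j\pi_l\left(-\tfrac34-\tfrac34+1\right)\le0 .
\]
If $\gamma_{jl}\ne0$, then $\C_2(j)\ne\C_2(l)$ because $\z$ is reduced, so $\bs p_j$ and $\bs p_l$ have disjoint supports. Thus $\bs K''$ has zero diagonal, and
\begin{equation}\label{eq:diag}
K_{jj}\ge hs_j(1-\xi_j)(1-\pi_j)^2\ge\tfrac{27}{64}hs_j .
\end{equation}
This completes (S2).

The positive entry of $\bs p_j$ is $1-\pi_j$, and its negative entries sum to $-(1-\pi_j)$. So the positive entries of $-\bs p_j\bs p_l^\tp$ sum to $2(1-\pi_j)(1-\pi_l)\le(1-\pi_j)^2+(1-\pi_l)^2$. Together with \eqref{eq:diag}, this yields
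\[
\sum_{j\ne l}K_{jl}^+\le2h\sum_j(1-\pi_j)^2\sum_{l\ne j}\gamma_{jl}\le2h\sum_js_j(1-\xi_j)(1-\pi_j)^2\le2\operatorname{tr}\bs K .
\]
By \eqref{eq:pos}, we conclude that $\E\,\dl^\tp\AL\dl\ge(\lambda-3\wm)\operatorname{tr}\bs K\ge0$, which is (S3).
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
{\bf One step.} We first show that no exponential term of $\Phi$ increases in expectation under the step of Lemma \ref{lem:step}. Fix a group $\C$ and $\omega\in\Omega$, and write
\[
X=\omega\beta\dl(\C),\quad S=1+\s_{\z}(\C),\quad L=\sum_{j\in\C}(1-2z_j)\delta_j,\quad Q=\sum_{j\in\C}\delta_j^2,\quad H=h\sigma(\C).
\]
Then $1+\s_{\z+\dl}(\C)=S+L-Q$. By (S1), $\E X=\E L=0$ and $Q\le S$. By (S2), $\E L^2\le H$ and $H/3\le\E Q\le H$. Consequently,
\[
\E(L-Q)^2\le2H+2SH\le4SH .
\]
For $t\ge-1$, we have $e^{-t}-1+t\le\kappa(t)$ and $(e^{-t}-1)^2\le3\kappa(t)$. These bounds apply to $X$ by (S4), and $\E\kappa(X)\le H/(200S)$ by (S5). The Cauchy--Schwarz inequality now gives
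\begin{align*}
\E\bigl[e^{-X}(S+L-Q)\bigr]-S&=S\,\E\bigl[e^{-X}-1+X\bigr]+\E\bigl[(e^{-X}-1)(L-Q)\bigr]-\E Q\\
&\le H\left(\tfrac1{200}+\sqrt{\tfrac{12}{200}}-\tfrac13\right)\le0 .
\end{align*}
The remaining term $\s_{\z}(\V)$ of $\Phi$ decreases in expectation by $\E\|\dl\|_2^2\ge h/(3m)\ge1/(3qMm^4)$. By (S1) and (S3), $\E g(\z+\dl)\ge g(\z)$. Hence the outcome chosen by the algorithm raises $\Psi$ by at least $\alpha/(3qrMm^7)$.

\medskip\noindent{\bf The loop.} Since $m\ge2$, we have $\Phi(\z^{(0)})\le m/4+2r(1+m/4)\le2rm$. By \eqref{eq:init}, $\Psi(\z^{(0)})\ge g(\y)$. Every iterate therefore satisfies
\begin{equation}\label{eq:inv}
g(\z)\ge\Psi(\z)\ge g(\y).
\end{equation}
If $\alpha=0$, the loop is not entered. Let $\alpha>0$. At the start of each iteration, $\Psi(\z)\le g(\z)<g(\y)+\alpha m^2$, so there are at most $1+3qrMm^9$ iterations. At the same moments,
\[
\frac{\alpha}{rm^3}\Phi(\z)=g(\z)-\Psi(\z)<\alpha m^2,\qquad\text{that is,}\qquad\Phi(\z)<rm^5 .
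\]
Every exponential in $\Phi$ is then below $rm^5$. By (S4), the last iteration raises each exponent by at most $1$. Thus, whether or not the loop is entered, the last iterate satisfies
\begin{equation}\label{eq:err}
\omega\bigl(\z(\C)-\z^{(0)}(\C)\bigr)\ge-\frac{1+\ln(rm^5)}\beta\qquad\text{for all groups $\C$ and all }\omega\in\Omega .
\end{equation}

\noindent{\bf Termination by (T1).} A non-integral point of $\Dk$ has $m'\ge2$ fractional entries. Each lies in $q$ groups, so fewer than $m'/2$ groups contain more than $2q$ of them. The direction in (T1) must satisfy fewer than $m'/2+1\le m'$ homogeneous equations, so it exists. A group sum changes only once the group has at most $2q$ fractional entries. Hence $|\x'(\C)-\z(\C)|\le2q$.

The vector $\bs d=\x'-\z$ is supported on $\mathcal M(\y)$. It satisfies $\bs d(\V)=0$, $\|\bs d\|_\infty\le1$ and $\nabla g(\z)^\tp\bs d\ge0$. Therefore
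\[
g(\x')-g(\z)\ge\bs d^\tp\AL\bs d=-\sum_{j\ne l}(\lambda-a_{jl})d_jd_l\ge-\alpha m^2 ,
\]
and so $g(\x')\ge g(\y)\ge g(\x)$.

\medskip\noindent{\bf Termination by (T2).} Only swaps are used, so $g(\x')\ge g(\z)\ge g(\x)$ by \eqref{eq:inv} and \eqref{eq:init}. The sums over $\mathcal L$ and over its complement each change by at most $1$. Hence
\[
\|\x'-\z\|_1\le\sum_{j\in\mathcal L}(x'_j+z_j)+\sum_{j\notin\mathcal L}(2-x'_j-z_j)\le2+2\sum_j\min\{z_j,1-z_j\}\le2+4\,\s_{\z}(\V)\le18 .
\]

In both cases, $\x'$ is a lossless rounding of $\x$. Adding the errors in \eqref{eq:init}, \eqref{eq:err} and the termination step gives
\[
\omega\bigl(\x'(\C)-\x(\C)\bigr)\ge-2-\max\{2q,18\}-1600\,\Gamma\sqrt{2^q\Gamma\mu}\,\bigl(1+\ln(rm^5)\bigr)
\]
for all groups $\C$ and all $\omega\in\Omega$. Since $m\le r^q$ and $r\ge2$, the right side is at least $-c_q\sqrt\mu\ln r$ for some $c_q=q^{O(q)}$. This proves both parts.
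\end{proof}

\end{document}
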